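# A Short Proof of Exact Recovery for Parallel Feature Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short, elementary proof of the recovery theorem of Zhou et al. for parallel feature selection. The theorem says that, for a separable scoring function, logarithmically many random tests rank all relevant features above all irrelevant ones. Its original proof computes an expected rank difference by summing over subsets and then invokes Hoeffding's inequality. We replace the subset sums by one conditioning step, and Hoeffding's inequality by a one-line estimate on two numbers. The theorem is obtained in full, under the same hypotheses. Moreover, the argument needs at most half as many tests, and the constant it gives cannot be improved.

## 1 Introduction

*Feature selection* asks which few of $N$ available features matter for a prediction task. Many methods proceed one feature at a time, so each evaluation has to wait for the previous one. *Non-adaptive group testing* [1] suggests a way to avoid the wait: fix many subsets beforehand, evaluate them simultaneously, and decode the results together.

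Zhou, Porwal, Zhang, Ngo, Nguyen, Ré and Govindaraju [9] built a *parallel feature selection* (PFS) scheme on this idea. It scores random subsets and credits each feature with the scores of the subsets that contain it. Their main theorem [9, Theorem 2.2] guarantees exact recovery whenever exchanging an irrelevant feature for a relevant one raises the score by a fixed margin. Their proof rests on Hoeffding's inequality [5], and it is the only proof of the theorem that we know of in the literature.

Related counting rules have also been analyzed through general concentration inequalities. Shah and Wainwright [7] use Bernstein's inequality to select the top items from pairwise comparisons. Chen et al. [2] use both Bernstein's and Hoeffding's for partial rankings. Scarlett and Cevher [6] use Bernstein's to decode items separately in group testing.

For PFS no such theorem is needed. Compare a relevant feature with an irrelevant one, and suppose that we know which *other* features a test contains. The test can then change the difference of the two ranks in only two ways: a gain $u$, or an equally likely loss $v$. Separability says precisely that $u$ exceeds $v$ by the margin. The theorem thus reduces to an inequality between $u$ and $v$.

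The tools we use are classical. Exponential moments go back to Bernstein and Chernoff [3]. Bounding an exponential by its chord is the first step of Hoeffding's own argument. The form we use is the one in the multiplicative Chernoff bound and in Freund and Schapire's analysis of Hedge [4]. The reduction to pairs of features and the matching of the two exchanged subsets are already in [9], where the matching serves only to compute a mean. The same matching expresses differences of Banzhaf values [8].

**Our technical contributions** We apply the matching directly to the exponential moment. The gain and the loss then cancel up to the margin, and the required tail bound follows from one line of algebra. The result is a proof of the full theorem from convexity of the exponential, independence and Markov's inequality. As a by-product, the sufficient number of tests drops by a factor of $1/(2p(1-p))\ge 2$, where $p$ is the density of the tests. The complete proof is in Section A.1 and depends only on the definitions in Section 2.

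## 2 Exact Recovery in Parallel Feature Selection

**The general setting** We use the model of [9]. The features are indexed by $[N]=\{1,\dots,N\}$, and an unknown set $F\subseteq[N]$ of $d$ features is relevant. We assume $0<d<N$, since otherwise there is nothing to compare. Logarithms are natural.

**Test design and feature identification** Fix $p\in[0,1]$ and write $q=1-p$. Let $\mathbf A=(a_{ij})$ be a $t\times N$ matrix of independent entries, each equal to $1$ with probability $p$ and to $0$ otherwise. Row $i$ describes the *test* $T_i=\{j: a_{ij}=1\}$. Given a scoring function $s:2^{[N]}\to[0,1]$, the *rank* of feature $j$ is
$$\rho(j)=\sum_{i=1}^t a_{ij}\,s(T_i).$$
The scheme returns the $d$ features of largest rank. We say that the ranking *fails* if $\rho(g)\ge\rho(f)$ for some $f\in F$ and $g\notin F$. In particular, a tie between such a pair counts as a failure.

**The scoring function** The only assumption on $s$ is the following exchange condition.

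**Definition 2.1** (Separability [9]). For $C\ge0$, the function $s$ is *$C$-separable* if
$$s(R\cup\{f\})-s(R\cup\{g\})\ge C$$
whenever $f\in F$, $g\notin F$ and $R\subseteq[N]\setminus\{f,g\}$.

The idea of the proof is to give each pair $f\in F$, $g\notin F$ the weight $(1+C/2)^{\rho(g)-\rho(f)}$. A misordered pair has weight at least $1$, while every test shrinks the expected weight by a fixed factor.

**Theorem 2.2.** *Let $s$ be $C$-separable.*

*(i) For all $f\in F$ and $g\notin F$, we have $\mathbb E[\rho(f)]\ge\mathbb E[\rho(g)]$.*

*(ii) Let $C>0$, $0<p<1$ and $\delta\in(0,1)$. The ranking fails with probability at most $\delta$ whenever*
$$t\ \ge\ \frac{4}{C^2pq}\,\log\frac{d(N-d)}{\delta}. \tag{1}$$

Theorem 2.2 of [9] has the same two conclusions, with (1) replaced by
$$t\ \ge\ \frac{2}{C^2p^2q^2}\,\log\frac{d(N-d)}{\delta}. \tag{2}$$
Since $pq\le1/4$, the threshold in (2) is at least twice that in (1). For $p\in\{0,1\}$ no finite $t$ satisfies (2). Hence the statement above contains the original theorem for every choice of parameters. The case $p=1/2$ gives an explicit form of [9, Corollary 2.3].

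**Corollary 2.3.** *Let $s$ be $C$-separable with $C>0$, and let $\delta\in(0,1)$. If $p=1/2$ and $t\ge16\,C^{-2}\log(d(N-d)/\delta)$, then the scheme returns $F$ with probability at least $1-\delta$.*

**Tightness of the bound** The next result shows that a longer argument could not give a better constant in (1). It is not used in the proof of Theorem 2.2.

**Proposition 2.4.** *Fix $p\in(0,1)$. Suppose that Theorem 2.2(ii) holds for this $p$, and for all values of the other parameters, with a constant $K>0$ in place of $4$. Then $K\ge4$.*

## 3 Comparison with the Original Proof

Table 1 lists the steps of the two arguments.

Table 1: The two proofs of the recovery theorem

| Step | Zhou et al. [9] | Section A.1 |
|---|---|---|
| One test | Expand two conditional means as sums over $2^{N-2}$ subsets, merge them, and sum the weights | Read off three outcomes |
| Tail bound | Hoeffding's inequality, quoted | Inequality (4), proved in one line |
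| All pairs | Sum over $d(N-d)$ pairs | The same |
| Failure bound per pair | $\exp(-tC^2p^2q^2/2)$ | $\exp(-tC^2pq/4)$ |

Conditioning alone would shorten the first step of [9], but it would leave the tail bound inside a cited theorem. The usual proof of that theorem centers the variable, bounds the exponential by a chord, estimates the second derivative of the logarithm of the result, applies Taylor's theorem, and optimizes a parameter. Of these steps we keep the chord and an explicit choice of base.

The saving comes from where the chord is drawn. Hoeffding's argument draws one chord across the whole range $[-1,1]$ of a test's contribution. It therefore incurs an error even on tests that contribute $0$, and these form a fraction $1-2pq$ of all tests on average. We draw the chord from $0$, once for the gain and once for the loss. Tests that contribute nothing then cost nothing, and the two bounds add up to an expression to which separability applies directly.

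This also explains why (1) has $pq$ where (2) has $p^2q^2$. Bernstein's inequality would give that improvement too, at the price of a heavier tool. The difference matters for sparse designs such as $p=4/N$, which is used in the experiments of [9]. For fixed $C$ and $\delta$, the sufficient number of tests falls from order $N^2\log N$ to order $N\log N$.

## A Proofs from Section 2

### A.1 Proof of Theorem 2.2

*Proof.* Fix $f\in F$ and $g\notin F$. The difference $\rho(f)-\rho(g)$ is a sum of $t$ independent copies of $X$, the contribution of one random test $T$. Put
$$R=T\setminus\{f,g\},\qquad u=s(R\cup\{f\}),\qquad v=s(R\cup\{g\}),$$
so that $u,v\in[0,1]$ and $u-v\ge C$. The test contributes only if it contains exactly one of $f$ and $g$. These two features enter $T$ independently of each other and of $R$. So, given $R$,
$$X=u\ \text{ with probability } pq,\qquad X=-v\ \text{ with probability } pq,\qquad X=0\ \text{ otherwise.} \tag{3}$$
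Hence $\mathbb E[X\mid R]=pq(u-v)\ge0$, which proves (i).

For (ii), let $\varepsilon=C/2$ and $b=1+\varepsilon$. For $a>0$ and $x\in[0,1]$, convexity of $x\mapsto a^x$ gives $a^x-1\le(a-1)x$. Apply this with $a=b$ and with $a=1/b$, noting that $1/b-1=\varepsilon^2/b-\varepsilon\le\varepsilon^2-\varepsilon$:
$$(b^{v}-1)+(b^{-u}-1)\ \le\ \varepsilon v+(\varepsilon^2-\varepsilon)u\ \le\ \varepsilon^2-\varepsilon C\ =\ -C^2/4. \tag{4}$$
By (3), the left side multiplied by $pq$ equals $\mathbb E[b^{-X}\mid R]-1$. Thus $\mathbb E[b^{-X}]\le1-C^2pq/4\le e^{-C^2pq/4}$.

If the ranking fails, then $b^{\rho(g)-\rho(f)}\ge1$ for some pair. By Markov's inequality and the independence of the tests,
$$\mathbb P[\text{failure}]\ \le\ \sum_{f\in F,\ g\notin F}\mathbb E\big[b^{\rho(g)-\rho(f)}\big]\ \le\ d(N-d)\,e^{-tC^2pq/4},$$
which is at most $\delta$ under (1). $\square$

### A.2 Proof of Proposition 2.4

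For this proposition only, we use the Cramér–Chernoff theorem [3] in the following form. Let $X_1,X_2,\dots$ be independent copies of a variable $X$ that takes finitely many values and satisfies $\mathbb E[X]>0$ and $\mathbb P[X<0]>0$. Then
$$\lim_{t\to\infty}\mathbb P[X_1+\dots+X_t\le0]^{1/t}=\min_{\lambda\ge0}\mathbb E[e^{-\lambda X}].$$

*Proof.* Take $N=2$, $F=\{1\}$ and $0<C<1$. Let $s(T)=1$ if $1\in T$, and $s(T)=1-C$ otherwise. This function is $C$-separable, and (3) holds with $u=1$ and $v=1-C$. Therefore
$$\mathbb E[e^{-\lambda X}]=1+pq\,h(\lambda),\qquad h(\lambda)=e^{-\lambda}+e^{(1-C)\lambda}-2.$$
The convex function $h$ has its minimum at $\lambda_*=-\log(1-C)/(2-C)>0$. As $C\to0$ we have $\lambda_*=C/2+O(C^2)$, and so
$$h(\lambda_*)=-C\lambda_*+\lambda_*^2+O(C^3)=-C^2/4+O(C^3).$$

Here $d(N-d)=1$. For every $t\ge1$, the hypothesis applied with $\delta=e^{-tC^2pq/K}$ gives
$$\mathbb P[X_1+\dots+X_t\le0]\le e^{-tC^2pq/K}.$$
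Taking $t$th roots and letting $t\to\infty$, we obtain
$$1-\frac{C^2pq}{4}+O(C^3)\ \le\ e^{-C^2pq/K}\ =\ 1-\frac{C^2pq}{K}+O(C^4).$$
Subtract $1$, divide by $C^2pq$ and let $C\to0$. This yields $1/K\le1/4$. $\square$
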